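# Minimax given-data estimation of variance-based sensitivity indices for high-dimensional polynomial models: application to nested designs for chained simulators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Total Sobol' indices are the natural tool for deciding which parameters of a simulator can be left out of a calibration. When only a given Monte Carlo sample is available and the number $p$ of parameters is large, they are usually computed through a metamodel. In this work, we determine how many runs they really require. The simulator is an unknown polynomial of fixed degree $k\ge2$, observed without noise. Its parameters are i.i.d., with a known law having infinite support and finite moments of all orders. For large $p$ and $2\le n\le p^{k-\eta}$ runs, with $\eta>0$ fixed, we give a variational formula for the minimax risk of every index that is a quadratic form of the model. The formula is sharp up to constants that do not depend on the index. For a total index or a Shapley effect, the risk relative to the second moment of the output is of order $\min(1,\,n^{-1/2}+p^{k/2-1}/n)$, although the model has of the order of $p^k$ coefficients. We also obtain sharp rates for every group of parameters, for the mean dimension and for the vector of all $p$ indices. Finally, we extend the formula to chained models that depend arbitrarily on an atomless upstream parameter, and we derive the optimal allocation of a nested design for a total index.

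**Mathematics Subject Classification.** 62C20, 62G05, 65C05, 62K99.

**Keywords and phrases:** global sensitivity analysis, total Sobol' indices, Shapley effects, polynomial chaos, quadratic functionals, nested designs.

## 1. Introduction

Simulation codes often depend on more uncertain parameters than can be calibrated. The usual remedy is to keep the influential parameters and to fix the others. Global sensitivity analysis provides an exact criterion for this choice: the total Sobol' index of a parameter, or of a group of parameters, vanishes precisely when the output does not depend on it [2, 3].

With a purpose-built pick-freeze design, each such index can be estimated at the Monte Carlo rate [4]. Before a calibration, however, the analyst must often work with runs that were generated for another task. Baldé et al. [1] meet this situation in a chain of two nuclear fuel models, where the runs form a nested Monte Carlo design. They set total indices aside because the available given-data estimators rely on a metamodel or on smoothing, and both deteriorate with the dimension. They use the Hilbert–Schmidt independence criterion (HSIC) [5] instead. Such a measure of marginal dependence does not quantify what is lost by fixing a parameter. Their discussion therefore leaves a basic question open: how many given runs does a total index cost in dimension $p$, and does it cost as much as a metamodel?

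We answer this question for polynomial chaos models of fixed degree $k\ge2$ in i.i.d. parameters with a known law. Recovering such a model takes of the order of $p^k$ runs. Under Assumption 2.1, for large $p$ and at most $p^{k-\eta}$ runs per model, we prove the following.

- **One formula covers all quadratic indices.** Up to constants, the minimax risk is a Monte Carlo term plus the value of an explicit convex program. It is attained by an estimator that is quadratic in the outputs.
- **A total index costs $p^{k/2-1}$ runs.** This cost is dimension-free for quadratic models and of order $\sqrt p$ for cubic models. No method does better in the worst case.
- **The formula extends to nested designs.** For a total index of a chained model, the optimal inner sample size is of order $p^{k/2-1}$. No regularity in the upstream parameter is needed.

Section 2 introduces the framework and reviews the closest earlier work. Section 3 presents the estimator and the main theorem for a single model. Section 4 treats chained models. Section 5 evaluates the formula for the usual indices, and Section 6 concludes. The proofs are gathered in Appendices A and B.

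## 2. Given-data estimation of variance-based indices

### 2.1. Polynomial models and quadratic indices

**Assumption 2.1.** The components of $\Theta=(\Theta_1,\dots,\Theta_p)$ are i.i.d. Their law $\nu$ is known. It has mean 0, variance 1, infinite support and finite moments of all orders.

Standardized Gaussian and uniform priors satisfy this assumption. We fix $k\ge2$ and $\eta\in(0,1/2)$. The positive constants $c$, $C$, $p_0$, and those hidden in the two-sided bound $\asymp$, depend only on $(\nu,k,\eta)$.

Let $\mathcal P_k$ be the space of polynomials on $\mathbb R^p$ of total degree at most $k$, with $\langle f,g\rangle=\mathbb E[f(\Theta)g(\Theta)]$ and norm $\|\cdot\|$. Its dimension is $D=\binom{p+k}{k}$. If $\varphi_0,\varphi_1,\dots$ are the orthonormal polynomials of $\nu$, the products $\varphi_\alpha(\theta)=\prod_j\varphi_{\alpha_j}(\theta_j)$ with $|\alpha|\le k$ form an orthonormal basis.

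A *quadratic index* is a map
$$Q[f]:=\langle f,Qf\rangle ,$$
where $Q$ is a symmetric operator on $\mathcal P_k$. Its operator, Hilbert–Schmidt and trace norms are written $\|Q\|_{\rm op}$, $\|Q\|_{\rm HS}$ and $\|Q\|_{\rm tr}$. The usual indices, before division by the variance, are diagonal in the basis $(\varphi_\alpha)$. Write $\operatorname{supp}\alpha=\{j:\alpha_j\ne0\}$.

- **First-order index of $\Theta_j$.** The eigenvalue is 1 if $\operatorname{supp}\alpha=\{j\}$, and 0 otherwise.
- **Total index $T_J$ of a group $J$.** The eigenvalue is 1 if $\operatorname{supp}\alpha$ meets $J$, and 0 otherwise. Thus $T_J[f]=\mathbb E\,\mathbb V(f(\Theta)\mid\Theta_{J^c})$. We write $T_j=T_{\{j\}}$.
- **Shapley effect $\mathrm{Sh}_j$** [6]. The eigenvalue is $1/|\operatorname{supp}\alpha|$ if $\alpha_j\ne0$, and 0 otherwise.
- **Mean dimension** [7]. The operator is $\sum_jT_j$.

The data are $n$ independent copies $\Theta^{(l)}$ of $\Theta$, together with the exact outputs $Y_l=f(\Theta^{(l)})$. The minimax risk is
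$$\mathcal R_n(Q):=\inf\Big\{r:\ \text{some estimator satisfies }\mathbb E\big|\widehat Q-Q[f]\big|\le r\|f\|^2\text{ for all }f\in\mathcal P_k\Big\}.\tag{2.1}$$

If $\nu$ has a density and $n\ge D$, interpolation recovers $f$ and the risk is zero. We study the regime
$$p\ge p_0,\qquad 2\le n\le p^{k-\eta}.\tag{2.2}$$
There, every metamodel has a worst-case relative squared error of at least $1-Cp^{-\eta}$ (Remark A.5).

### 2.2. Existing strategies and closest results

Sobol' indices are commonly read from the coefficients of a fitted polynomial chaos [8]. Fewer than $D$ runs can suffice when the expansion is sparse [9], which we do not assume. Estimators without a metamodel include rank statistics for first-order indices [10], nearest neighbours [11] and smoothing kernels [12]. Variance reduction for given data is studied in [13]. We are not aware of matching upper and lower bounds in $(n,p)$ for the problem (2.1).

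Several ideas used below come from other areas.

- **Quadratic functionals.** Their estimation by second-order U-statistics is classical [14–16]. Optimal quadratic rules for diagonal forms in the Gaussian sequence model were found in [17].
- **Estimation without prediction.** In linear regression, the explained variance can be estimated with a sample size of the order of the square root of the number of coefficients [18–20]. Since $T_j$ involves about $p^{k-1}$ coefficients, this principle suggests a cost of $p^{(k-1)/2}$. The true cost is smaller by a factor $\sqrt p$.
- **Squared outputs.** Correlations between $Y^2$ and orthogonal polynomials of the inputs are used in [21] to find the variables of a sparse polynomial.
- **High degrees act as noise.** This phenomenon produces a staircase of prediction risks for kernel regression in high dimension [22]. We combine a version of it with the method of two priors [23].

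Our contribution is to show that U-statistics and squared outputs together are rate-optimal for every quadratic index, and to compute the resulting rates.

## 3. Optimal estimation for a single model

### 3.1. Definition of a two-term estimator

For $h\in\mathcal P_{2k}$, let $M_h$ be the symmetric operator on $\mathcal P_k$ defined by
$$M_h[f]=\mathbb E\big[h(\Theta)f(\Theta)^2\big].$$
We identify a symmetric operator $R$ with its kernel $R(x,y)=\sum_{\alpha,\beta}\langle\varphi_\alpha,R\varphi_\beta\rangle\varphi_\alpha(x)\varphi_\beta(y)$. Every decomposition
$$Q=B+M_h+R\tag{3.1}$$
into symmetric operators gives an estimator
$$\widehat Q:=\frac1n\sum_{l=1}^nh(\Theta^{(l)})\,Y_l^2+\frac1{n(n-1)}\sum_{l\ne l'}R(\Theta^{(l)},\Theta^{(l')})\,Y_lY_{l'}.\tag{3.2}$$
The part $M_h$ is estimated from single runs, the part $R$ is estimated from pairs of runs, and $B$ is ignored.

**Proposition 3.1.** *Under Assumption 2.1, for all $p$, all $n\ge2$ and all $f\in\mathcal P_k$, one has $\mathbb E\widehat Q=Q[f]-B[f]$ and*
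$$\mathbb V(\widehat Q)^{1/2}\le C\,\frac{\|f\|\,\|Qf\|}{\sqrt n}+C\|f\|^2\left(\frac{\|B\|_{\rm op}+\|h\|}{\sqrt n}+\frac{\|R\|_{\rm HS}}n\right).$$

The proof is in Appendix B.1. An operator $M_h$ can have a very large Hilbert–Schmidt norm while $\|h\|$ stays bounded. This is why the first sum in (3.2) is useful.

### 3.2. A variational formula for the minimax risk

For $a,b>0$, define
$$\mathcal K(Q;a,b):=\min\big\{\|B\|_{\rm op}+a\|h\|+b\|R\|_{\rm HS}:\ Q=B+M_h+R\big\}.\tag{3.3}$$

**Theorem 3.2.** *Under Assumption 2.1 and in the regime (2.2), every symmetric operator $Q$ on $\mathcal P_k$ satisfies*
$$\mathcal R_n(Q)\asymp\frac{\|Q\|_{\rm op}}{\sqrt n}+\mathcal K\Big(Q;\frac1{\sqrt n},\frac1n\Big).$$
*The upper bound holds for all $p$ and all $n\ge2$. It is attained by (3.2) for a minimizer of (3.3).*

The proof is in Appendix B.2. For the lower bound, the dual of (3.3) provides a kernel that is small both on the diagonal and at independent points. Its positive and negative parts are the covariances of two random models with different indices. Adding the same high-degree random polynomial to both models makes their outputs hard to tell apart, even though the runs are exact.

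**Remark 3.3.** Suppose that $0\preceq Q\preceq I$, that $Q$ annihilates constants, and that $n\ge3$. The minimax mean absolute error for the normalized index $Q[f]/\mathbb V(Y)$ lies between $\mathcal R_n(Q)-C/\sqrt n$ and $2\mathcal R_{n-1}(Q)+C/\sqrt n$. Indeed, the sample variance $\widehat V$ has relative error $O(n^{-1/2})$ by Lemma A.1. For the first bound, multiply a $[0,1]$-valued estimator by $\widehat V$. For the second, estimate $Q[f-Y_1]=Q[f]$ from the other runs, note that $\mathbb E\|f-Y_1\|^2=2\mathbb V(Y)$, divide by $\widehat V$ and clip to $[0,1]$.

## 4. Optimal estimation for chained models

### 4.1. Integrated indices and nested designs

Following [1], let $\Lambda$ be an upstream parameter independent of $\Theta$. We assume that its law is known and atomless. A chained model is any measurable map $\lambda\mapsto F_\lambda\in\mathcal P_k$ with $\mathbb E\|F_\Lambda\|^4<\infty$. The target is
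$$\overline Q[F]:=\mathbb E_\Lambda\,Q[F_\Lambda].$$
For $Q=T_J$, this is the total index of $\Theta_J$ in the whole chain, including all its interactions with $\Lambda$.

We consider the two sampling strategies of [1]. Both start from $m$ observed independent draws of $\Lambda$, and both use $mn$ runs.

- **(S1)** A fresh $n$-sample of $\Theta$ is drawn for each upstream value.
- **(S2)** The same $n$-sample of $\Theta$ is used for all upstream values.

The minimax risks $\mathcal R^{\rm S1}_{m,n}(Q)$ and $\mathcal R^{\rm S2}_{m,n}(Q)$ are defined as in (2.1), with $(\mathbb E\|F_\Lambda\|^4)^{1/2}$ in place of $\|f\|^2$.

### 4.2. Minimax risks of the two strategies

**Theorem 4.1.** *Under Assumption 2.1 and in the regime (2.2), for every $m\ge1$ and every symmetric $Q$,*
$$\mathcal R^{\rm S1}_{m,n}(Q)\asymp\frac{\|Q\|_{\rm op}}{\sqrt m}+\mathcal K\Big(Q;\frac1{\sqrt{mn}},\frac1{n\sqrt m}\Big),\qquad \mathcal R^{\rm S2}_{m,n}(Q)\asymp\frac{\|Q\|_{\rm op}}{\sqrt m}+\mathcal R_n(Q).$$
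*The upper bounds, and the lower bound $c\|Q\|_{\rm op}/\sqrt m$, hold for all $n\ge2$. In the regime (2.2), both rates are attained by averaging an estimator (3.2) over the upstream values.*

The proof is in Appendix B.3.

**Remark 4.2.** In [1], (S1) is preferred to (S2) on the basis of upper bounds for particular HSIC estimators. For quadratic indices, Theorem 4.1 gives a comparison over all estimators. Since $\mathcal K$ is nondecreasing in $a$ and $b$, one has $\mathcal R^{\rm S1}_{m,n}(Q)\le C\,\mathcal R^{\rm S2}_{m,n}(Q)$ for every $Q$ in the regime (2.2).

## 5. Application to the usual sensitivity indices

### 5.1. Sharp rates

The relevant multiplier is
$$h_j(\theta):=\varphi_2(\theta_j)\big/\mathbb E\big[\Theta_j^2\varphi_2(\Theta_j)\big].\tag{5.1}$$
It satisfies $\mathbb Eh_j=\mathbb E[h_j\Theta_j]=0$ and $\mathbb E[h_j\Theta_j^2]=1$. Hence $T_j[f]=\mathbb E[h_jY^2]$ whenever $f$ is affine in $\theta_j$. Pairs of runs are needed only to correct for curvature in $\theta_j$, and curvature leaves at most degree $k-2$ for the other parameters.

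For example, with Gaussian parameters, $h_j=(\theta_j^2-1)/2$ and every quadratic model satisfies
$$T_j[f]=\mathbb E[h_jY^2]-2\,\mathbb E[Y]\,\mathbb E[h_jY]-2\,\mathbb E[h_jY]^2 .$$

**Proposition 5.1.** *Under Assumption 2.1, for $p\ge p_0$, all $a,b>0$ and every group $J$ of size $1\le s\le p/2$,*
$$\mathcal K(T_J;a,b)\asymp\min\Big\{1,\ b\sqrt{s\,p^{k-1}},\ a\sqrt s+b\,s\,p^{k/2-1}\Big\}.$$
*The same formula with $s=1$ holds for $\mathrm{Sh}_j$.*

Since $\sum_jT_j[f]\le k\|f\|^2$, a typical parameter has an index of order at most $\|f\|^2/p$. To compare all the parameters, we therefore also consider the whole vector of indices. Its risk is defined by (2.1), with the sum of the $p$ absolute errors as the loss.

**Theorem 5.2.** *Under Assumption 2.1 and in the regime (2.2), the minimax risk of each target in Table 1 is of order $\min(1,r)$, where $r$ is the rate in the table.*

**Table 1.** Minimax rates, with $1\le s\le p/2$. The rate tends to zero exactly when $n$ divided by the critical size tends to infinity.

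| Target | Rate $r$ | Critical size |
|---|---|---|
| First-order index | $n^{-1/2}$ | $1$ |
| Total index or Shapley effect | $n^{-1/2}+p^{k/2-1}/n$ | $p^{k/2-1}$ |
| Total index of $s$ parameters | $n^{-1/2}+\min\{\sqrt{sp^{k-1}}/n,\ \sqrt{s/n}+sp^{k/2-1}/n\}$ | $s\,p^{k/2-1}$ |
| Total index of all but $s$ parameters | $n^{-1/2}+s^{k/2}/n$ | $s^{k/2}$ |
| Mean dimension | $n^{-1/2}+p^{(k-1)/2}/n$ | $p^{(k-1)/2}$ |
| All total indices, or all Shapley effects | $\sqrt{p/n}+\min\{p^{(k+1)/2}/n,\ p/\sqrt n+p^{k/2}/n\}$ | $p^{3/2}$ if $k=2$; $p^2$ if $k=3$; $p^{k/2}$ if $k\ge4$ |

The proofs are in Appendices B.4 and B.5. Three consequences deserve mention.

- **The Monte Carlo rate comes early.** In the regime (2.2), a total index is estimable at rate $n^{-1/2}$ exactly when $n$ is at least of order $p^{k-2}$. This is smaller than the number of coefficients by a factor of order $p^2$.
- **All indices cost less than the model.** For $k\ge4$, the whole vector costs the square root of the number of coefficients. Cubic and quartic models have the same critical size.
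- **The lower bounds extend to larger classes.** They hold for any class of simulators containing $\mathcal P_k$. No given-data estimator of a total index therefore has a cost bounded by one fixed power of $p$ for all degrees.

### 5.2. Exact risk below the critical size

On univariate polynomials of degree at most $d$, let $T[g]=\mathbb V(g(\Theta_1))$ and
$$\rho_d:=\min_h\|T-M_h\|_{\rm op},$$
where $h$ ranges over univariate polynomials of degree at most $2d$.

**Theorem 5.3.** *Let Assumption 2.1 hold and let $\ell\in\{1,\dots,k-1\}$. If $p\to\infty$ with $2\le n=o(p^{\ell/2})$, then $\liminf\mathcal R_n(T_j)\ge\rho_{k-\ell}$. If moreover $n/p^{(\ell-1)/2}\to\infty$, then*
$$\mathcal R_n(T_j)\longrightarrow\rho_{k-\ell}.$$
*One has $0=\rho_1<\rho_2\le\rho_3\le\dots\le1/2$. If $\nu$ is symmetric, then $\rho_2=1/\big(1+\sqrt{\mathbb E\Theta_1^4}\big)$.*

The proof is in Appendix B.6. The limiting risk is thus constant between consecutive powers of $\sqrt p$. For $k\ge3$ and $n=o(p^{k/2-1})$, the risk is asymptotically at least $0.366$ for Gaussian parameters and $0.427$ for uniform ones. These values are close to the limit $1/2$ achieved by reporting half the mean squared output.

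### 5.3. Allocation of the simulation budget

Theorem 4.1 and Proposition 5.1 give the following result. For $n>p^{k-\eta}$, the lower bound $c/\sqrt m$ is all that is needed.

**Corollary 5.4.** *Under Assumption 2.1, for $p\ge p_0$, $m\ge1$ and $n\ge2$,*
$$\mathcal R^{\rm S1}_{m,n}(T_j)\asymp\min\Big\{1,\ \frac1{\sqrt m}\Big(1+\frac{p^{k/2-1}}n\Big)\Big\}.$$
*For $0<\varepsilon\le c$, the smallest budget $mn$ achieving risk $\varepsilon$ is of order $p^{k/2-1}\varepsilon^{-2}$. It is reached with $n\asymp p^{k/2-1}$ and $m\asymp\varepsilon^{-2}$.*

The HSIC error bounds of [1] favour many upstream values and small inner samples, whereas the calibration algorithm considered there needs large inner samples. For total indices and $k\ge3$, the optimal inner size itself grows with the dimension.

## 6. Conclusions and perspectives

For polynomial models in the regime (2.2), the given-data risk of any quadratic index is described by one convex program. The program shows that total indices can be estimated long before a metamodel becomes useful. It also determines the best nested design for a total index in a chain of two models.

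The results are worst-case statements for a fixed degree, a known product law and Monte Carlo sampling. Outside Theorem 5.3, the constants are not explicit and may grow quickly with $k$. For a single model, we do not determine the risk between $p^{k-\eta}$ runs and the interpolation threshold. Latin hypercube designs and dependent parameters are natural next cases.

## Appendix A. Preliminaries

Assumption 2.1 is in force throughout the appendices. The threshold $p_0$ is increased whenever necessary.

### A.1. Moments of polynomials

The following lemma is standard.

**Lemma A.1.** *For $q\ge2$, every polynomial $g$ of degree at most $d$, in any number of independent variables of law $\nu$, satisfies $\|g\|_{L^q}\le C(\nu,d,q)\|g\|$. Consequently, $\|g_1\cdots g_r\|\le C(\nu,d,r)\prod_i\|g_i\|$ for such polynomials.*

*Proof.* We use induction on $d$, the case $d=0$ being trivial. Write
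$$g-\mathbb Eg=\sum_j\delta_j,\qquad\delta_j=\sum_{i=1}^d\varphi_i(\Theta_j)\,g_{ji}(\Theta_1,\dots,\Theta_{j-1}),\qquad\deg g_{ji}\le d-1.$$
The $\delta_j$ are martingale differences. Burkholder's inequality [24] and Minkowski's inequality give $\|g-\mathbb Eg\|_{L^q}^2\le C_q\sum_j\|\delta_j\|_{L^q}^2$. By independence and the induction hypothesis, this is at most a constant times $\sum_{j,i}\|g_{ji}\|^2=\mathbb V(g)$. The product bound follows from Hölder's inequality. □

In particular, $\|M_h\|_{\rm op}\le C\|h\|$.

### A.2. Kernels and duality

Symmetric operators $W$ on $\mathcal P_k$ correspond to symmetric polynomial kernels of degree at most $k$ in each argument. Put $d_W(x)=W(x,x)$, so that $d_W\in\mathcal P_{2k}$. Let $\Theta'$ be an independent copy of $\Theta$. Let $\Theta^J$ be obtained from $\Theta$ by replacing its coordinates in $J$ with those of $\Theta'$. The spectral decomposition of $W$ gives $\|W\|_{\rm HS}^2=\mathbb E\,W(\Theta,\Theta')^2$ and
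$$\operatorname{Tr}(M_hW)=\langle h,d_W\rangle,\qquad\operatorname{Tr}(T_JW)=\mathbb E\,W(\Theta,\Theta)-\mathbb E\,W(\Theta,\Theta^J).\tag{A.1}$$
If $W$ is positive semidefinite, then $\|W\|_{\rm tr}=\mathbb E\,d_W(\Theta)$. Recall also that pointwise products of positive semidefinite kernels are positive semidefinite.

**Lemma A.2.** *One has*
$$\mathcal K(Q;a,b)=\max\big\{\operatorname{Tr}(QW):\ \|W\|_{\rm tr}\le1,\ \|d_W\|\le a,\ \|W\|_{\rm HS}\le b\big\}.$$

*Proof.* The map $\mathcal K(\cdot;a,b)$ is a norm on a finite-dimensional space. By (A.1), its dual norm at $W$ is
$$\sup_{(B,h,R)\ne0}\frac{\operatorname{Tr}(BW)+\langle h,d_W\rangle+\operatorname{Tr}(RW)}{\|B\|_{\rm op}+a\|h\|+b\|R\|_{\rm HS}}=\max\Big\{\|W\|_{\rm tr},\frac{\|d_W\|}a,\frac{\|W\|_{\rm HS}}b\Big\}.$$
A norm equals its bidual. □

### A.3. A random polynomial that acts as noise

For a nonempty set $A$ of coordinates, define the positive semidefinite kernel
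$$t_A(x,y):=\frac1{|A|}\sum_{j\in A}x_jy_j.$$
It satisfies
$$\|t_A\|_{\rm HS}=|A|^{-1/2},\qquad\mathbb E\,d_{t_A}=1,\qquad\|d_{t_A}-1\|\le C|A|^{-1/2}.\tag{A.2}$$

Choose disjoint blocks $A_1,\dots,A_k$ of $L=\lfloor p/(2k)\rfloor$ coordinates each. They can be chosen outside any given set of at most $p/2$ coordinates. Write $t_i=t_{A_i}$ and
$$N:=t_1t_2\cdots t_k .$$
The operator $N$ is $L^{-k}$ times an orthogonal projection of rank $L^k$. Hence $\operatorname{Tr}N=1$ and $\|N\|_{\rm HS}^2=\|N\|_{\rm op}=L^{-k}$.

**Lemma A.3.** *In the regime (2.2), the matrix $[N(\Theta^{(l)},\Theta^{(l')})]_{l,l'\le n}$ has smallest eigenvalue at least $1/8$, with probability at least $1-p^{-k-1}$.*

*Proof.* We use the matrix Chernoff inequality [25, Thm. 1.1] in the following form. Let $G$ be a sum of independent positive semidefinite $n\times n$ matrices of norm at most $\omega$, and let the spectrum of $\mathbb EG$ lie in $[\mu_-,\mu_+]$. Then
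$$\mathbb P\big(\lambda_{\min}(G)\le\mu_-/2\big)\le ne^{-\mu_-/(8\omega)},\qquad\mathbb P\big(\|G\|_{\rm op}\ge u\big)\le n2^{-u/\omega}\quad\text{for }u\ge6\mu_+ .$$

Call an event negligible if its probability is $O(p^{-\gamma})$ for every $\gamma$, uniformly in $n\le p^{k-\eta}$. Let $\zeta=\eta/(4k)$. Since $\nu$ has all moments, the event that some entry of the design exceeds $p^\zeta$ in absolute value is negligible. We condition on its complement. The entries remain i.i.d., and for large $p$ their mean $\mu$ and variance $v$ satisfy $n\mu^2\le1$ and $1/2\le v\le2$.

Let $G_i$ be the Gram matrix of $t_1\cdots t_i$, and let $G_0$ be the matrix of ones. By (A.2), Lemma A.1 and Markov's inequality, the event that some diagonal entry of some $G_i$ lies outside $[1/2,2]$ is negligible. With $\Delta_j=\operatorname{diag}(\Theta_j^{(1)},\dots,\Theta_j^{(n)})$, one has
$$G_i=\frac1L\sum_{j\in A_i}\Delta_jG_{i-1}\Delta_j .$$
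Given $G_{i-1}$, the summands are independent and positive semidefinite, with norm at most $\omega_i=p^{2\zeta}\|G_{i-1}\|_{\rm op}/L$. Their sum has expectation $v\operatorname{diag}(G_{i-1})+\mu^2G_{i-1}$. If the diagonal of $G_{i-1}$ lies in $[1/2,2]$, then $\|G_{i-1}\|_{\rm op}\le2n$, and this expectation has its spectrum in $[1/4,6]$.

Put $\kappa=p^{3\zeta}/L$, which tends to zero. Outside negligible events, the upper Chernoff bound gives $\|G_i\|_{\rm op}\le\max(36,\kappa\|G_{i-1}\|_{\rm op})$ for each $i$. Since $\|G_0\|_{\rm op}=n$ and $n\kappa^k\le Cp^{-\eta/4}$, we obtain
$$p^\zeta\omega_k=\kappa\|G_{k-1}\|_{\rm op}\le\max(36\kappa,\ n\kappa^k)\le1 .$$
The lower Chernoff bound now shows that the event $\lambda_{\min}(G_k)\le1/8$ is negligible. □

Let $H^2(P,P')=\int(\sqrt{dP}-\sqrt{dP'})^2$ be the squared Hellinger distance. It is at most 2, at most the Kullback–Leibler divergence, and subadditive over product measures. The total variation distance satisfies $\mathrm{TV}\le H$ [23, Sect. 2.4]. Let $W_+$ and $W_-$ denote the positive and negative parts of a symmetric operator $W$.

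**Lemma A.4.** *In the regime (2.2), let $P_\pm$ be the law of the data when $f$ is drawn from a Gaussian prior $\Pi_\pm$ on $\mathcal P_k$, independently of the design.*

*(i) If $\Pi_\pm=\mathcal N(0,\delta N+W_\pm)$ with $\delta>0$, then*
$$H^2(P_+,P_-)\le32\,\delta^{-2}\big(n\|d_W\|^2+n^2\|W\|_{\rm HS}^2\big)+2p^{-k-1}.$$

*(ii) If $\Pi_\pm=\mathcal N(g_\pm,N)$, then $H^2(P_+,P_-)\le4n\|g_+-g_-\|^2+2p^{-k-1}$.*

*Proof.* The design has the same law under both priors, so $H^2$ is the expectation of its conditional version. The designs excluded by Lemma A.3 contribute at most $2p^{-k-1}$.

For any other design in case (i), the outputs are centered Gaussian vectors with covariances $K_\pm\succeq(\delta/8)I$. Their difference $E=K_+-K_-$ is the Gram matrix of $W$. The sum of the two Kullback–Leibler divergences is
$$\tfrac12\operatorname{Tr}(K_+^{-1}EK_-^{-1}E)\le32\,\delta^{-2}\|E\|_{\rm HS}^2 ,$$
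and $\mathbb E\|E\|_{\rm HS}^2=n\|d_W\|^2+n(n-1)\|W\|_{\rm HS}^2$.

In case (ii), the conditional divergence is at most $4\sum_l(g_+-g_-)^2(\Theta^{(l)})$. □

**Remark A.5.** Under the prior $\mathcal N(0,N)$, the outputs are $n$ linear measurements of an isotropic Gaussian vector of dimension $L^k$. Every metamodel therefore satisfies $\mathbb E\|\widehat f-f\|^2\ge1-n/L^k$, whereas $\mathbb E\|f\|^2=1$.

### A.4. The method of two priors

Suppose that a target $Z$ has means $z_\pm$ and standard deviations at most $\sigma$ under two priors, with data laws $P_\pm$. Every estimator satisfies
$$\mathbb E_+|\widehat Z-Z|+\mathbb E_-|\widehat Z-Z|\ge\big(1-\mathrm{TV}(P_+,P_-)\big)\,|z_+-z_-|-2\sigma.\tag{A.3}$$
To see this, replace $Z$ by its mean and integrate $|\widehat Z-z_+|+|\widehat Z-z_-|\ge|z_+-z_-|$ against $P_+\wedge P_-$.

For $f\sim\mathcal N(g,\Sigma)$, the usual formulas for Gaussian quadratic forms give
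$$\mathbb E\,Q[f]=Q[g]+\operatorname{Tr}(Q\Sigma),\qquad\mathbb V(Q[f])\le\|Q\|_{\rm op}^2\big(2\|\Sigma\|_{\rm HS}^2+4\|\Sigma\|_{\rm op}\|g\|^2\big).\tag{A.4}$$

## Appendix B. Technical proofs

### B.1. Proof of Proposition 3.1

The two sums in (3.2) have means $M_h[f]$ and $R[f]$. The first has variance at most $\|hf^2\|^2/n$.

The second is a U-statistic with kernel $R(x,y)f(x)f(y)$, whose expectation over $y$ is $f(x)(Rf)(x)$. By Hoeffding's variance formula [26, Sect. 5.2.1], its variance is at most
$$\frac4n\|f\cdot Rf\|^2+\frac4{n^2}\mathbb E\big[R(\Theta,\Theta')^2f(\Theta)^2f(\Theta')^2\big].$$

Lemma A.1 bounds the three second moments above by $C\|h\|^2\|f\|^4$, $C\|f\|^2\|Rf\|^2$ and $C\|R\|_{\rm HS}^2\|f\|^4$. Finally, (3.1) gives $\|Rf\|\le\|Qf\|+(\|B\|_{\rm op}+C\|h\|)\|f\|$. □

### B.2. Proof of Theorem 3.2

The upper bound follows from Proposition 3.1. For the lower bound, write $\mathcal K=\mathcal K(Q;n^{-1/2},n^{-1})$. All the priors below satisfy $\mathbb E\|f\|^2\le C$, so any lower bound obtained from (A.3) is a lower bound on $C\mathcal R_n(Q)$.

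*Step 1.* Let $e$ be a unit eigenvector with $|Q[e]|=\|Q\|_{\rm op}$. Take $\Pi_\pm=\mathcal N((1\pm\tau)e,N)$ with $\tau=1/(12\sqrt n)$. Lemma A.4(ii) gives $H^2\le1/9+2p^{-k-1}\le1/4$, so $\mathrm{TV}\le1/2$.

By (A.4), the means of $Q[f]$ differ by $\|Q\|_{\rm op}/(3\sqrt n)$. Moreover,
$$\sigma\le C\|Q\|_{\rm op}\,p^{-k/2}\le Cp^{-\eta/2}\|Q\|_{\rm op}/\sqrt n.$$
For $p\ge p_0$, (A.3) yields
$$\mathcal R_n(Q)\ge c\|Q\|_{\rm op}/\sqrt n.\tag{B.1}$$

*Step 2.* Let $W$ be a maximizer in Lemma A.2, divided by 30. Take $\Pi_\pm=\mathcal N(0,N+W_\pm)$. Lemma A.4(i) gives $H^2\le64/900+2p^{-k-1}\le1/4$.

The means differ by $\operatorname{Tr}(QW)=\mathcal K/30$, and $\sigma\le C\|Q\|_{\rm op}(p^{-k/2}+1/n)$. Therefore
$$\mathcal R_n(Q)\ge c\,\mathcal K-C\|Q\|_{\rm op}/\sqrt n .$$
Together with (B.1), this gives $\mathcal K\le C\mathcal R_n(Q)$ and completes the proof. □

### B.3. Proof of Theorem 4.1

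*Upper bounds.* Normalize $\mathbb E\|F_\Lambda\|^4=1$. Under (S1), the $m$ estimators (3.2) are i.i.d. and have bias at most $\|B\|_{\rm op}$. By Proposition 3.1 and the total variance formula, each has standard deviation at most
$$C\big(\|Q\|_{\rm op}+\|B\|_{\rm op}+\|h\|/\sqrt n+\|R\|_{\rm HS}/n\big).$$
Averaging divides this by $\sqrt m$. Minimizing over the decompositions gives the bound.

Under (S2), apply a single-model estimator to each upstream value. The average of $Q[F_{\Lambda^{(i)}}]$ over these values is within $\|Q\|_{\rm op}/\sqrt m$ of $\overline Q[F]$ in mean. The triangle inequality concludes.

*Reduction for the lower bounds.* Let $\Pi_\pm$ be laws on $\mathcal P_k$ with $\mathbb E\|f\|^4\le C$, and let $z_\pm$ be the corresponding means of $Q[f]$. Partition the upstream space into $M$ cells of probability $1/M$. Assign to the cells independent polynomials of law $\Pi_\pm$.

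The resulting random model $F$ satisfies $\mathbb E(\mathbb E_\Lambda\|F_\Lambda\|^4)^{1/2}\le C$. Its index $\overline Q[F]$ has mean $z_\pm$ and standard deviation $O(M^{-1/2})$.

With probability at least $1-m^2/M$, the upstream draws fall in distinct cells. On this event, the $m$ selected polynomials are i.i.d. and independent of those draws. Letting $M\to\infty$ in (A.3), we find that the minimax risk is at least $c|z_+-z_-|$ in each of the following cases:

- under either strategy, if $mH^2(\Pi_+,\Pi_-)\le1/4$;
- under (S1), if $mH^2(P_+,P_-)\le1/4$, where $P_\pm$ is the law of one inner sample.

We also use the following inequality, valid for $0\le\tau\le1$:
$$H^2\Big(\tfrac{1+\tau}2P+\tfrac{1-\tau}2P',\ \tfrac{1-\tau}2P+\tfrac{1+\tau}2P'\Big)\le\tau^2\!\int\frac{(dP-dP')^2}{dP+dP'}\le2\tau^2H^2(P,P').\tag{B.2}$$

*The term $\|Q\|_{\rm op}/\sqrt m$.* Mix the point masses at $e$ and at 0 as in (B.2), with $e$ as in Appendix B.2 and $\tau=1/(4\sqrt m)$. Then $mH^2(\Pi_+,\Pi_-)\le1/4$ and $|z_+-z_-|=\tau\|Q\|_{\rm op}$. This argument works for every $n$.

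*The second term under (S2).* If $F_\lambda$ does not depend on $\lambda$, the data reduce to one $n$-sample and independent upstream draws. Averaging an estimator over those draws does not increase its risk. Hence $\mathcal R^{\rm S2}_{m,n}(Q)\ge\mathcal R_n(Q)$.

*The second term under (S1).* Let $W^*$ be a maximizer in Lemma A.2 for $a=(mn)^{-1/2}$ and $b=(n\sqrt m)^{-1}$, with value $\mathcal K$. Put
$$m_0=\min(m,D),\qquad\tau=\sqrt{m_0/m},\qquad W=W^*/(30\tau).$$
Then $\|W\|_{\rm tr}\le1$. This is clear if $m\le D$, and otherwise it follows from $\|W\|_{\rm tr}\le\sqrt D\,\|W\|_{\rm HS}$.

By Lemma A.4(i), the priors $\mathcal N(0,N+W_\pm)$ give inner samples at squared Hellinger distance at most $64/(900m_0)+2p^{-k-1}$. Let $\Pi_\pm$ be the two mixtures of these priors with weights $(1\pm\tau)/2$. Their fourth moments are bounded, and (B.2) gives
$$mH^2(P_+,P_-)\le128/900+4Dp^{-k-1}\le1/4 .$$
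Finally, $|z_+-z_-|=\tau\operatorname{Tr}(QW)=\mathcal K/30$. □

### B.4. Proof of Proposition 5.1

*Upper bounds.* The choice $B=T_J$ gives $\mathcal K\le1$. The projection $T_J$ has rank at most $Csp^{k-1}$, so the choice $R=T_J$ gives the second bound.

For the third bound, fix $j$ and use the orthogonal decomposition
$$\mathcal P_k=\bigoplus_{\beta:\ \beta_j=0,\ |\beta|\le k}\big\{g(\theta_j)\varphi_\beta(\theta):\ \deg g\le k-|\beta|\big\}.\tag{B.3}$$
If $h$ depends only on $\theta_j$, then $T_j-M_h$ is block diagonal. Its block $\beta$ is the univariate operator $T-M_h$ in degree $k-|\beta|$.

For $h=h_j$, the three identities following (5.1) show that the blocks with $|\beta|\ge k-1$ vanish. There are $O(p^{k-2})$ other blocks, each of bounded size and norm. Hence
$$\|T_j-M_{h_j}\|_{\rm HS}\le Cp^{k/2-1}.\tag{B.4}$$

The operator $T_J-\sum_{j\in J}T_j$ is diagonal with entries bounded by $k$. An entry is nonzero only if $\operatorname{supp}\alpha$ contains two elements of $J$, which leaves $O(s^2p^{k-2})$ entries. Thus $h=\sum_{j\in J}h_j$ satisfies $\|h\|\le C\sqrt s$ and $\|T_J-M_h\|_{\rm HS}\le Csp^{k/2-1}$.

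For $\mathrm{Sh}_j$, the first two bounds are unchanged. The diagonal operator $\mathrm{Sh}_j-T_j/k$ is supported on the $O(p^{k-2})$ multi-indices with $\alpha_j\ne0$ and $|\operatorname{supp}\alpha|<k$. By (B.4), the choice $h=h_j/k$ gives the third bound.

*Lower bounds.* Choose the blocks $A_i$ outside $J$. Put $w(x)=t_J(x,x)-t_k(x,x)$ and define
$$W^{(1)}:=(t_J-t_k)\,t_1\cdots t_{k-1},\qquad W^{(2)}:=\big[(t_J-t_k)^2-w(x)w(y)\big]\,t_1\cdots t_{k-2}.\tag{B.5}$$
Both kernels are symmetric and have degree at most $k$ in each argument. Each is a signed sum of a bounded number of positive semidefinite kernels with bounded traces, so its trace norm is at most $C$. Since $L\ge cs$, (A.2) and Lemma A.1 give
$$\|d_{W^{(1)}}\|\le\frac C{\sqrt s},\quad\|W^{(1)}\|_{\rm HS}\le\frac C{\sqrt{sp^{k-1}}},\qquad d_{W^{(2)}}=0,\quad\|W^{(2)}\|_{\rm HS}\le\frac C{sp^{k/2-1}}.\tag{B.6}$$

By (A.1) and the independence of the blocks, $\operatorname{Tr}(T_JW^{(1)})=1$.

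Next, let $U=t_k(\Theta,\Theta)$. Given $U$, the bracket in (B.5), evaluated at $(\Theta,\Theta^J)$, has mean $1/s+U^2-(1-U)^2$. Since $\mathbb EU=1$, we get $\operatorname{Tr}(T_JW^{(2)})=-(1+1/s)$.

Now take $J=\{j\}$ and consider $\mathrm{Sh}_j$. A term $g(x)g'(y)$ contributes to the trace only if both factors involve coordinate $j$. The two terms in $x_j^2y_j^2$ cancel in $W^{(2)}$. What remains is $t_Jt_1\cdots t_{k-1}$ in $W^{(1)}$ and $-2t_Jt_kt_1\cdots t_{k-2}$ in $W^{(2)}$. Both consist of monomials in exactly $k$ variables, so the traces against $\mathrm{Sh}_j$ are $1/k$ and $-2/k$.

In all cases, Lemma A.2 applied to suitable multiples of $W^{(1)}$ and $W^{(2)}$ gives
$$\mathcal K\ge c\min\big\{1,\ b\sqrt{sp^{k-1}},\ a\sqrt s\big\}\qquad\text{and}\qquad\mathcal K\ge c\min\big\{1,\ bsp^{k/2-1}\big\}.$$
We conclude with the inequality $\min(1,x,y+z)\le\min(1,x,y)+\min(1,z)$ for nonnegative $x,y,z$. □

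### B.5. Proof of Theorem 5.2

The first three rows follow from Theorem 3.2, Proposition 5.1 and the fact that the operator of a first-order index is a projection of rank $k$. In every row, the zero estimator has risk at most $k$.

*All but $s$ parameters.* Here $T_J=M_1-E$, where $E$ is a projection of rank $\binom{s+k}k\le Cs^k$. This gives the upper bound.

For the lower bound, take $W=(t_{J^c}-t_J)^k$. As above, $\|W\|_{\rm tr}\le C$, and both $\|d_W\|$ and $\|W\|_{\rm HS}$ are at most $Cs^{-k/2}$. By (A.1), (A.2) and Lemma A.1,
$$\operatorname{Tr}(T_JW)=-1+O(s^{-1/2}).$$
For $s$ above a constant, Lemma A.2 gives $\mathcal K\ge c\min(1,s^{k/2}/n)$. For bounded $s$, the term $n^{-1/2}$ dominates.

*Mean dimension.* The operator $\sum_jT_j-kM_1$ is diagonal, with $O(p^{k-1})$ nonzero entries, all bounded by $k$. This gives the upper bound.

For the lower bound, let $t=t_{\{1,\dots,p\}}$ and $u(x)=t(x,x)-\frac12$, and take
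$$W=t^{k-2}\big[t-t^2+u(x)u(y)-\tfrac14\big].$$
Then $d_W=0$ and $\|W\|_{\rm tr}\le C$. Since $\|u-\frac12\|\le Cp^{-1/2}$, we also have $\|W\|_{\rm HS}\le Cp^{-(k-1)/2}$.

If $x$ and $y$ differ only in coordinate $j$, the bracket equals
$$\frac{(x_j-y_j)^2}p\Big(\frac1p\sum_{i\ne j}x_i^2-\frac12\Big).$$
By (A.1) and the law of large numbers, which holds here in every $L^q$, we obtain $\sum_j\operatorname{Tr}(T_jW)\to-1$ as $p\to\infty$. Lemma A.2 and Theorem 3.2 conclude.

*The whole vector: upper bound.* Let $Q_j$ denote $T_j$ for all $j$, or $\mathrm{Sh}_j$ for all $j$. Put
$$\gamma:=\min\big\{p^{(k-1)/2}/n,\ n^{-1/2}+p^{k/2-1}/n\big\}.$$
One has $\sum_j\|Q_jf\|\le\sqrt{kp}\,\|f\|$. Summing the bounds of Proposition 3.1 over $j$ and using Proposition 5.1 gives a risk of at most $C(\sqrt{p/n}+p\gamma)$.

*The whole vector: lower bound.* Let $J_0$ be the set of coordinates outside the blocks, so that $|J_0|\ge p/2$. We use priors
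$$f=\xi+\sum_{j\in J_0}f_j,\qquad\xi\sim\mathcal N(0,N),$$
with independent summands. Each $f_j$ is drawn from one of two laws according to a fair sign, and depends only on $\theta_j$ and the block coordinates. Thus $Q_j[f]=Q_j[f_j]$. Given $(f_i)_{i\ne j}$, the data are equivalent to runs of $\xi+f_j$. We may therefore apply (A.3) to each $j$ and sum the results.

First take $f_j=p^{-1/2}(1\pm\tau)\theta_j$, with $\tau=\min(1,\sqrt{p/n}/12)$. Then $\mathbb E\|f\|^2\le5$, and Lemma A.4(ii) gives $H^2\le1/4$. The two values of the index differ by $4\tau/p$, and $\sigma=0$. The risk is therefore at least
$$c\min\big(1,\sqrt{p/n}\big).\tag{B.7}$$

Next, by (B.6), a multiple $W_j$ of one of the kernels (B.5) for $J=\{j\}$ satisfies
$$\|W_j\|_{\rm tr}\le\frac1p,\quad\|d_{W_j}\|\le\frac1{30\sqrt n},\quad\|W_j\|_{\rm HS}\le\frac1{30n},\quad|\operatorname{Tr}(Q_jW_j)|\ge c\min\Big(\frac1p,\gamma\Big).$$
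Take $f_j\sim\mathcal N(0,(W_j)_\pm)$. This polynomial lies in the range of $W_j$, so it has the required dependence. Moreover, $\mathbb E\|f\|^2\le2$, $\sigma\le1/n$, and Lemma A.4(i) gives $H^2\le1/4$. The risk is therefore at least
$$c\min(1,p\gamma)-Cp/n.$$

If $n\le p$, (B.7) already proves the claim. Otherwise $p/n\le\sqrt{p/n}$, and the last bound combines with (B.7) as in Appendix B.2. □

### B.6. Proof of Theorem 5.3

Put $d=k-\ell$.

*Upper bound.* Let $h$, viewed as a function of $\theta_j$, attain $\rho_d$. In (B.3), let $B$ consist of the blocks of $T_j-M_h$ with $|\beta|\ge\ell$, and let $R$ consist of the others.

The blocks of $B$ are compressions of the univariate operator in degree $d$, so $\|B\|_{\rm op}\le\rho_d$. There are $O(p^{\ell-1})$ blocks in $R$, so $\|R\|_{\rm HS}\le Cp^{(\ell-1)/2}$. Proposition 3.1 gives
$$\mathcal R_n(T_j)\le\rho_d+C\big(n^{-1/2}+p^{(\ell-1)/2}/n\big).$$

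*Lower bound.* The dual formula for the distance to a subspace, together with (A.1), gives
$$\rho_d=\max\big\{\operatorname{Tr}(TV):\ \|V\|_{\rm tr}\le1,\ d_V=0\big\},\tag{B.8}$$
where $V$ ranges over symmetric kernels on univariate polynomials of degree at most $d$.

Take a maximizer $V$, choose the blocks away from $j$, and put $W=V(x_j,y_j)\,t_1\cdots t_\ell$. This is a tensor product of operators, so
$$\|W\|_{\rm tr}\le1,\qquad d_W=0,\qquad\|W\|_{\rm HS}\le L^{-\ell/2},\qquad\operatorname{Tr}(T_jW)=\rho_d .$$

Fix $\delta>0$ and use the priors $\mathcal N(0,\delta N+W_\pm)$. Since $n=o(p^{\ell/2})$, Lemma A.4(i) gives $\mathrm{TV}\to0$, and (A.4) gives $\sigma\to0$. The two values of $\mathbb E\|f\|^2$ sum to at most $1+2\delta$. Hence (A.3) yields
$$(1+2\delta)\liminf\mathcal R_n(T_j)\ge\rho_d.$$
It remains to let $\delta\to0$.

*Values of $\rho_d$.* The multiplier (5.1) gives $\rho_1=0$, and $h=1/2$ gives $\rho_d\le1/2$. Monotonicity follows from (B.8).

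A symmetric polynomial that vanishes on the diagonal is divisible by $(x-y)^2$. For $d=2$, the admissible kernels in (B.8) are therefore multiples of $V=(x-y)^2$. This kernel satisfies $\operatorname{Tr}(TV)=-2$, so $\rho_2=2/\|V\|_{\rm tr}>0$.

If $\nu$ is symmetric with fourth moment $\mu_4$, then $x^2=1+\sqrt{\mu_4-1}\,\varphi_2(x)$. In the basis $(\varphi_0,\varphi_1,\varphi_2)$,
$$V=\begin{pmatrix}2&0&\sqrt{\mu_4-1}\\0&-2&0\\\sqrt{\mu_4-1}&0&0\end{pmatrix}.$$
Its eigenvalues are $-2$ and $1\pm\sqrt{\mu_4}$. Thus $\|V\|_{\rm tr}=2+2\sqrt{\mu_4}$ and $\rho_2=1/(1+\sqrt{\mu_4})$. □
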